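\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
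\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{\bf The number of machine learning fits needed to test high-dimensional partially linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-0.6in}

\begin{abstract}
We study tests of a $p$-dimensional coefficient in a partially linear model when a black-box learner may be run at most $Q$ times. The learner minimizes convex losses over an unknown class containing the nuisance function, and a rate $\delta$ bounds its error and its complexity. The errors and the design are sub-Gaussian, and the design is well conditioned. The regression of the tested covariates on the nuisance covariates is not modelled. We work in the worst case over the class, with $\log(eQ)$ at most a small multiple of $n\delta^2$. For dense alternatives and $p\le n^2$, we prove that the minimax squared separation is of order $\sqrt p/n+\delta^2$ for every $Q\le p$, and of order $\sqrt p/n+\min\{\delta^2,\delta^4(1+p/\log Q)\}$ for every $Q\ge(5p/\delta)^4$. It follows that running a learner is polynomially weaker than knowing its class. To retain the oracle rate $\sqrt p/n$ in all dimensions $p=n^\gamma$, $0<\gamma<2$, the learning rate $n^{-1/4}$ suffices if the class is known, whereas the critical exponent is $1/3$ if only polynomially many fits are allowed. We also find the rate for very sparse alternatives in the same two ranges of $Q$, and the rate for unconfounded dense alternatives at every permitted $Q\ge2$.
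\end{abstract}

\section{Introduction}

Suppose that a response $Y$ depends on covariates of interest $\bX\in\R^p$ and nuisance covariates $\bZ\in\R^q$ through the partially linear model
\begin{align}\label{model}
Y=\bX^\top\bbeta+g(\bZ)+\epsilon,
\end{align}
where $g$ is unknown and both dimensions may be large. From $N=2n$ independent observations we wish to test
\begin{align*}
\mathbb H_0:\bbeta=\bm 0\qquad\text{versus}\qquad\mathbb H_1:\bbeta\ne\bm 0 .
\end{align*}
Without a nuisance function, dense alternatives become detectable when $\|\bbeta\|^2$ is of order $\sqrt p/n$; see \cite{itv} and \cite{verzelen}. We call this the oracle rate. In practice $g$ is removed by a machine learning method, and training that method is the main computational cost. This paper asks how many times it has to be trained.

Existing procedures make very different choices. The quadratic-form tests of \cite{zc} and \cite{gc} were extended to sparse high-dimensional nuisance parameters by \cite{clc} and \cite{ygz}, and to black-box estimators of $g$ by \cite{shi}. The test of \cite{shi} needs one fit per half of the sample. Its bias is of first order: if the learner has $L_2$ error $\delta$, their bias condition amounts in the worst case to $n\delta^2=o(\sqrt p)$. Coordinatewise debiasing \citep{zhangcheng}, double machine learning \citep{dml} and the orthogonalized test of \cite{ygz} have second-order bias, but they fit one auxiliary regression for each coordinate of $\bX$. \cite{shi} name the saving of these $p$ fits as an advantage of their approach. This leaves open what the saving costs, and whether some other use of the learner would do better than both approaches.

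Optimality theory for black-box nuisance estimates has concentrated on scalar targets \citep{bkw,jms,hu}. The closest results are those of \cite{gycf} and \cite{gu}. For $p=1$ and $g$ in a class with stochastic error $\delta$, they estimate $\bbeta$ with error $n^{-1/2}+\delta^2$, without estimating $\E(\bX|\bZ)$. They also show that this rate cannot be improved even for a sparse linear class. Thus the learning rate $n^{-1/4}$ suffices for one coefficient, and a generic learner loses nothing in the worst case. Their procedures optimize over the class, and the number of fits is not counted. Calls to a black box have been counted in other problems, including stability testing \citep{kb}, online learning \citep{hk,ahr} and multicalibration \citep{oko}.

We treat the number $Q$ of fits as a parameter of the minimax problem. A test may choose its fits adaptively, with any convex loss and any real or synthetic data, and it may compute without limit between fits. Under Assumptions \ref{a1}--\ref{a4} below, for $p\le n^2$ and $\log(eQ)\le c_0n\delta^2$, we show that the minimax squared separation against dense alternatives is of order
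\begin{align}\label{headline}
\frac{\sqrt p}{n}+
\begin{cases}
\delta^2, & 1\le Q\le p,\\[2pt]
\min\big\{\delta^2,\ \delta^4(1+p/\log Q)\big\}, & Q\ge(5p/\delta)^4.
\end{cases}
\end{align}
The worst case is taken over both the distribution and the class of the learner. For the budgets in between we prove a lower bound, which we do not match in general.

Three conclusions follow within this range of $Q$. First, the statistic of \cite{shi}, with an enlarged critical value, is rate optimal among all tests that make at most $p$ fits. When $p\ge n$ it remains optimal among tests that make exponentially many. Second, polynomially many fits retain the oracle rate for all $p=n^\gamma$, $0<\gamma<2$, with $\delta=n^{-\nu}$, if and only if $\nu\ge1/3$. Third, $\nu=1/4$ is enough if the class is known. For example, when $p=n^{2/3}$ and $\delta=n^{-1/4}$, the best squared separation with polynomially many fits is $n^{-1/2}$. The oracle rate $n^{-2/3}$ is attainable, and the smallest budget that attains it has $\log Q\asymp n^{1/3}$. To our knowledge, these are the first bounds for testing a growing block of coefficients in terms of the number of fits.

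Section \ref{sec:upper} formulates the problem and constructs the tests. Section \ref{sec:lower} gives the lower bounds and the resulting minimax rates, which also cover very sparse and unconfounded alternatives. Section \ref{sec:disc} concludes, and the Appendix contains the proofs.

\vspace{2mm}
{\noindent\bf Notations.}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A vector is $s$-sparse if it has at most $s$ nonzero entries, and $\|v\|_{(s)}$ is the Euclidean norm of the $s$ entries of $v$ that are largest in absolute value. A variable $\xi$ is $B$-sub-Gaussian if $\E e^{t\xi}\le e^{Bt^2/2}$ for all real $t$, and $\|\xi\|_{\psi_2}=\inf\{t>0:\E e^{\xi^2/t^2}\le2\}$. We fix $B\ge4$, $\alpha\in(0,1/4]$ and $\zeta\in(0,1/2)$. The positive constants $c,C,c_0,C_1,\ldots$ depend only on these three numbers, and $c$ and $C$ may change between occurrences.

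\section{Tests with a budget of fits and their properties}\label{sec:upper}

\subsection{Formulation and assumptions}

A \emph{learner} is a class $\cG$ of real functions on $\R^q$ together with a fitting rule. Given finitely many points $z_1,\ldots,z_l$ and a convex function $L:\R^l\to\R$, the rule returns a function
\begin{align*}
\hat f\in\mathop{\mathrm{argmin}}_{f\in\cG}L\{f(z_1),\ldots,f(z_l)\}.
\end{align*}
One use of the rule is a \emph{fit}. We assume that minimizers exist and that all rules and suprema are measurable. A \emph{$Q$-fit test} sees the data and makes at most $Q$ fits. Each fit may depend on the data, on the functions returned earlier and on independent randomization. The test has no other information about $\cG$. This definition covers cross-fitting, repeated splitting, bagging, boosting, and the regression of any transformation of the data on $\bZ$. The tests that we construct use only least squares fits.

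Split the sample into halves $\cD_1$ and $\cD_2$ of size $n\ge2$, and let $\hat g$ be the least squares fit of $Y$ on $\bZ$ in $\cD_1$. Put $g^*(\bZ)=\E(Y|\bZ)$, $\bU=\bX-\E(\bX|\bZ)$ and $\bSigma_{\bU}=\E(\bU\bU^\top)$. Let $\delta\in(0,1]$ be a known rate, and write
\begin{align*}
k=n\delta^2,\qquad \lambda=\log(eQ).
\end{align*}

\begin{assumption}\label{a1}
Model \eqref{model} holds with $\|\bbeta\|\le1$ and $\E g^4(\bZ)\le B$. The error $\epsilon$ is independent of $(\bX,\bZ)$ and is $B$-sub-Gaussian, with unknown variance $\sigma^2$.
\end{assumption}

\begin{assumption}\label{a2}
For every unit vector $v$, we have $\|v^\top\bX\|_{\psi_2}\le B$ and $v^\top\bSigma_{\bU}v\ge1/B$, and $v^\top\bU$ is $B$-sub-Gaussian given $\bZ$.
\end{assumption}

\begin{assumption}\label{a3}
The function $g$ belongs to $\cG$. For $\bZ$ independent of $\cD_1$, $\E\{\hat g(\bZ)-g^*(\bZ)\}^2\le\delta^2$ and $\E\{\hat g(\bZ)-g^*(\bZ)\}^4\le B$.
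\end{assumption}

\begin{assumption}\label{a4}
For any points $z_1,\ldots,z_n$, any $f_0\in\cG$ and any independent $B$-sub-Gaussian $\xi_1,\ldots,\xi_n$, with probability at least $1-e^{-k}$,
\begin{align*}
\sum_{i=1}^n\xi_i(f-f_0)(z_i)\le\frac14\sum_{i=1}^n(f-f_0)^2(z_i)+4Bk\quad\text{for all } f\in\cG .
\end{align*}
\end{assumption}

Assumption \ref{a2} identifies $\bbeta$. It does not require $\E(\bX|\bZ)$ to be sparse, smooth or estimable. Assumption \ref{a3} says that the learner estimates the regression of $Y$ on $\bZ$ at rate $\delta$; under $\mathbb H_0$ this regression is $g$. Assumption \ref{a4} limits how well the class can fit noise. It is the type of inequality from which least squares rates are usually derived \citep[Chapter 13]{wain}. The dimension $q$ enters only through $\delta$.

\begin{remark}\label{rem:finite}
Assumption \ref{a4} holds whenever $|\cG|\le e^k$. Indeed, for a fixed nonzero $h\in\R^n$,
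\begin{align*}
\Pr(\xi^\top h>\|h\|^2/4+4Bk)\le\exp\Big\{-\frac{(\|h\|^2/4+4Bk)^2}{2B\|h\|^2}\Big\}\le e^{-2k},
\end{align*}
and a union bound applies.
\end{remark}

A distribution and a learner that satisfy these assumptions form an \emph{admissible pair}. We consider $s$-sparse alternatives in two cases:
\begin{align*}
&\text{dense case:}&&s=p,&&\psi=\sqrt p,\quad d=p;\\
&\text{sparse case:}&&p\ge2,\ \ 1\le s\le p^{1/2-\zeta},&&\psi=d=s\log p .
\end{align*}
Let $\rho_s^2(Q)$ be the infimum of those $\rho^2\in(0,1]$ for which some $Q$-fit test has the following two properties. Its type-I error is at most $\alpha$ for every admissible pair with $\bbeta=\bm0$. Its type-II error is at most $\alpha$ for every admissible pair with $s$-sparse $\bbeta$ and $\|\bbeta\|\ge\rho$. The infimum of the empty set is taken to be $1$.

We call an alternative \emph{unconfounded} if $\E(\bX|\bZ)=\bm0$. Define $\bar\rho^2(Q)$ in the same way as $\rho_p^2(Q)$, but require power only at unconfounded alternatives. The level must still hold under every admissible null, so $\bar\rho^2(Q)$ isolates the cost of validity.

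\subsection{A single fit}

For $i\in\cD_2$ let $r_i=Y_i-\hat g(\bZ_i)$. In the dense case we use the statistic of \cite{shi}, rescaled as
\begin{align*}
T_1=\frac1{n(n-1)}\sum_{i\ne j\in\cD_2}r_ir_j\bX_i^\top\bX_j .
\end{align*}
In the sparse case we set $T_1=\|\tilde\theta\|_{(s)}^2$, where $\tilde\theta$ is the coordinatewise median of the means of $r_i\bX_i$ over $\lceil C\log p\rceil$ disjoint blocks of equal size. The \emph{one-fit test} rejects if $T_1>C_1(\psi/n+\delta^2)$.

\begin{theorem}\label{thm:one}
In both the dense and the sparse case, $\rho_s^2(1)\le C(\psi/n+\delta^2)$.
\end{theorem}

\subsection{Reducing the bias by refitting}

The term $\delta^2$ comes from the correlation of $\bX$ with $g-\hat g$. To reduce it, we replace the covariates by weights that are nearly orthogonal to $f-\hat g$ for all $f\in\cG$. Balancing weights of this kind appear in \cite{jm} and \cite{hw}. Our constraint is a matrix version of the one in \cite{gycf}, and we enforce it through fits alone.

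Let $\XX$ and $\UU$ be the $n\times p$ matrices with rows $\bX_i^\top$ and $\bU_i^\top$, $i\in\cD_2$, and let $r=(r_i)_{i\in\cD_2}$. For a function $f$, write $\mathbf f=(f(\bZ_i))_{i\in\cD_2}$. The weight matrix is kept in the closed convex set
\begin{align*}
\cW=\big\{W\in\R^{n\times p}:\ \|Wv\|^2\le2Bn,\ \ v^\top W^\top\XX v\ge n/(2B)\ \text{ for all $s$-sparse unit } v\big\}.
\end{align*}
Given $W$ and a unit vector $w$, fit the artificial responses $\hat{\mathbf g}+Ww$ by least squares on $\cD_2$. Let $h_w$ be the vector of fitted values minus $\hat{\mathbf g}$. Expanding the square shows that this single fit evaluates
\begin{align}\label{gain}
G(W,w):=\max_{f\in\cG}\Big\{(\mathbf f-\hat{\mathbf g})^\top Ww-\tfrac12\|\mathbf f-\hat{\mathbf g}\|^2\Big\}=h_w^\top Ww-\tfrac12\|h_w\|^2 .
\end{align}

The budget determines how many directions $w$ can be inspected. Let $1\le m\le s$. In the dense case, partition the coordinates into $\lceil p/m\rceil$ sets of size at most $m$. In the sparse case, take all sets of $m$ coordinates. On the unit sphere of each set choose a $1/2$-net with at most $5^m$ points, and let $\cN_m$ be the union of these nets. Then
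\begin{align}\label{net}
\|v\|_{(s)}\le2\lceil s/m\rceil^{1/2}\max_{w\in\cN_m}w^\top v\quad\text{for all } v\in\R^p .
\end{align}
The size of $\cN_m$ is at most $p5^m$ in the dense case and $(5p)^m$ in the sparse case. For $Q\ge(5p)^4$, we take the largest $m\le s$ for which this bound does not exceed $\sqrt Q$.

Algorithm \ref{alg} corrects one violated constraint at a time. This is the relaxation method of \cite{agmon}, with the learner acting as an auditor as in \cite{hkrr}. The \emph{refitted test} rejects if either the one-fit test or Algorithm \ref{alg} rejects.

\begin{algorithm}[htb]
\caption{Bias reduction by refitting}\label{alg}
\textbf{Input:} The data $\cD_2$, the fit $\hat g$ and a budget $Q\ge(5p)^4$.

\textbf{Output:} A decision on $\mathbb H_0$. If the budget runs out, or if a projection onto an empty set is requested, stop without rejecting.

\textbf{Step 1.} Let $W$ be the Frobenius projection of $\XX$ onto $\cW$.

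\textbf{Step 2.} Compute $G(W,w)$ for all $w\in\cN_m$. If no value exceeds $8Bk$, go to Step 4.

\textbf{Step 3.} Choose $w$ with $G(W,w)>8Bk$. Replace $W$ by its Frobenius projection onto $\{W'\in\cW:h_w^\top W'w\le\|h_w\|^2/4+4Bk\}$, and return to Step 2.

\textbf{Step 4.} Let $S=W^\top r/n$ and $\hat\sigma^2=\|r\|^2/n$. Put $T_2=\|S\|^2-\hat\sigma^2\|W\|_F^2/n^2$ in the dense case and $T_2=\|S\|_{(s)}^2$ in the sparse case. Reject if $T_2>C_2\{\psi/n+\delta^4(1+d/\lambda)\}$.
\end{algorithm}

For unconfounded alternatives the data suggest which direction to inspect, as in the projected covariance measure of \cite{pcm}. Let $\hat w$ be the unit vector in the direction of $\sum_{i\in\cD_1}Y_i\bX_i$, chosen arbitrarily if this sum is zero. The \emph{two-fit test} rejects if
\begin{align*}
G(\XX,\hat w)\le8Bk\qquad\text{and}\qquad \hat w^\top\XX^\top r/n>C_3(n^{-1/2}+\delta^2).
\end{align*}

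\begin{theorem}\label{thm:refit}
There is a constant $c_0>0$ such that the following statements hold when $\lambda\le c_0n\delta^2$.

{\rm(a)} If $Q\ge(5p/\delta)^4$, then in both the dense and the sparse case
\begin{align*}
\rho_s^2(Q)\le C\Big\{\frac\psi n+\delta^4\Big(1+\frac d\lambda\Big)\Big\}.
\end{align*}

{\rm(b)} If $Q\ge2$, then $\bar\rho^2(Q)\le C\bar R(Q)$, where
\begin{align*}
\bar R(Q)=\frac{\sqrt p}n+\delta^4+\delta^2\min\Big\{1,\ \sqrt{\frac pn},\ \frac{\delta^2p}\lambda\Big\}.
\end{align*}
\end{theorem}

The bound in (a) improves only logarithmically with the budget. We show next that no other use of the learner improves faster.

\section{Lower bounds and minimax rates}\label{sec:lower}

\subsection{Lower bounds for all tests}

Define
\begin{align*}
R_s(Q)=\frac\psi n+\delta^2\min\Big\{1,\ \frac pQ+\delta^2\Big(1+\frac d\lambda\Big)\Big\}.
\end{align*}

\begin{theorem}\label{thm:lower}
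There is a constant $c_0>0$ such that, for every $Q\ge1$ with $\lambda\le c_0n\delta^2$,
\begin{align*}
\rho_s^2(Q)\ge c\min\{1,R_s(Q)\}\qquad\text{and}\qquad\bar\rho^2(Q)\ge c\min\{1,\bar R(Q)\}.
\end{align*}
The first bound holds in both the dense and the sparse case. Both bounds remain true if $|\cG|\le e^{n\delta^2}$ is required and $(\bX,Y)$ is required to be Gaussian given $\bZ$.
\end{theorem}

The proof couples a null and an alternative so that they produce the same data. The two classes differ by a single function $g_*$, so the test can succeed only by making the learner return $g_*$. Both classes also contain exponentially many random functions, and for each loss that the test manages to propose, one of these fits at least as well as $g_*$. The difficulty is that the losses are arbitrary and adaptive. We handle adaptivity by a union bound over the possible lists of answers. We handle the loss through the Gaussian measure of its sublevel set, whose log-concavity reduces each fit to one linear measurement of the hidden signal.

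Some ingredients have precedents. Hiding dependence in the fine structure of $\bZ$ is the idea behind the hardness theorem of \cite{sp}, and an effect that cancels against a nuisance term is used by \cite{cg}. The factor $p/\log Q$ also arises in approximating the diameter of a convex body from an oracle \citep{bgkkls}. \cite{oko} uses a code to limit what a risk minimization oracle reveals in multicalibration.

Combining the three theorems, with the smaller of the two constants $c_0$, gives the main result.

\begin{theorem}\label{thm:main}
Suppose that $\lambda\le c_0n\delta^2$.

{\rm(a)} In both the dense and the sparse case, $\rho_s^2(Q)\asymp\min\{1,R_s(Q)\}$ provided that $Q\le p$, or $Q\ge(5p/\delta)^4$, or $\lambda\le d\delta^2$. Under the first or the third condition, one fit attains this rate.

{\rm(b)} If $Q\ge2$, then $\bar\rho^2(Q)\asymp\min\{1,\bar R(Q)\}$.
\end{theorem}

Part (a) contains \eqref{headline}. In the dense case with $p\ge n$, its third condition holds for every permitted budget. In the sparse case it limits what power enhancement can achieve from the same few fits: with $Q\le p$, even a single nonzero coefficient must be of order at least $\delta$ to be detected uniformly.

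Part (b) shows that two fits give the oracle rate against unconfounded alternatives whenever $\delta\le n^{-1/4}$. For $n\le p\le n^2$ it gives $\bar\rho^2(Q)\asymp\sqrt p/n+\delta^2$. In these dimensions, the condition $n\delta^2=O(\sqrt p)$ is therefore necessary for a valid test with a permitted budget to attain the oracle rate, even against unconfounded alternatives.

\begin{remark}
The term $\delta^4p/\lambda$ does not arise because the coordinatewise regressions are hard. In the dense version of Construction I in the Appendix, every function in the class is within $L_2$ distance $C\delta$ of every $\E(X_l|\bZ)$. Hence all $p$ auxiliary regressions of double machine learning have error $O(\delta)$ there.
\end{remark}

\subsection{The number of fits needed for the oracle rate}

Let $p=\lceil n^\gamma\rceil$ and $\delta=n^{-\nu}$, with fixed $0<\gamma<2$ and $0<\nu<1/2$. We say that a sequence of budgets \emph{attains the oracle rate} if $\rho_p^2(Q)=O(\sqrt p/n)$ as $n\to\infty$. Put
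\begin{align*}
\nu_1=\frac12-\frac\gamma4,\qquad\nu_2=\frac14+\frac\gamma8,\qquad\nu_3=\max\Big\{\frac14-\frac\gamma8,\ \frac\gamma4\Big\}.
\end{align*}

\begin{corollary}\label{cor}
{\rm(a)} One fit attains the oracle rate if $\nu\ge\nu_1$. If $\nu<\nu_1$, every budget that attains it is of order at least $n\delta^2\sqrt p$, which is polynomially larger than $p$.

{\rm(b)} Some budget that is polynomial in $n$ attains the oracle rate if and only if $\nu\ge\min(\nu_1,\nu_2)$.

{\rm(c)} If $\nu_3<\nu<\min(\nu_1,\nu_2)$, the oracle rate is attainable, and the smallest order of $\log Q$ that attains it is $n^{1+\gamma/2-4\nu}$.
\end{corollary}

The threshold in (b) is largest at $\gamma=2/3$, where it equals $1/3$. A statistician who knows $\cG$ can carry out any number of minimizations without the black box, and so attains the oracle rate throughout region (c). The value $\nu=1/4$ falls under (a) for $\gamma\ge1$ and under (c) for $\gamma<1$. This gives the comparison of the exponents $1/4$ and $1/3$ stated in the Introduction.

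\section{Discussions and conclusions}\label{sec:disc}

We have related the power of tests in a high-dimensional partially linear model to the number of times that a learner is trained. Under our assumptions, the oracle rate may take one fit, polynomially many fits, or $\exp(n^c)$ fits, depending on the dimension and the learning rate. The gap between running a learner and knowing its class is caused by the dimension of the tested block. For bounded $p$, Theorem \ref{thm:refit} gives the squared separation $1/n+\delta^4$ with polynomially many fits, in agreement with \cite{gycf}.

The results have three limitations. The lower bounds are worst-case statements over classes, so a particular class such as a sparse linear model may allow better procedures, as may a learner that fits many responses jointly. The critical values depend on $B$ and $\delta$ and are chosen to give rates, not exact asymptotic size; the projections in the sparse case are also not claimed to run in polynomial time. Finally, we have not determined $\rho_s^2(Q)$ in general when $p<Q<(5p/\delta)^4$ and $\lambda>d\delta^2$, nor for sparsity levels between our two cases.

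\appendix

\section{Proofs of the upper bounds}

In this section, ``with high probability'' means outside an event of probability at most $\alpha/20$. Each test involves fewer than twenty such events. Let $e=g^*-\hat g$, so that $r_i=\epsilon_i+\bU_i^\top\bbeta+e(\bZ_i)$. By Markov's inequality and Assumptions \ref{a1}--\ref{a3}, with high probability,
\begin{align}\label{moments}
\E\{e^2(\bZ)|\cD_1\}\le C\delta^2,\qquad\E(r_i^4|\cD_1)\le C .
\end{align}

\subsection{Proof of Theorem \ref{thm:one}}

We may assume that $\psi/n$ is below a small constant, since $\rho_s^2(1)\le1$. Condition on $\cD_1$ satisfying \eqref{moments}. The mean of $r_i\bX_i$ is $\theta=\bSigma_{\bU}\bbeta+\E\{e(\bZ)\bX\}$. The Cauchy--Schwarz inequality gives
\begin{align*}
\|\theta-\bSigma_{\bU}\bbeta\|\le C\delta,\qquad\|\Gamma\|_{\op}\le C,\quad\text{where }\Gamma=\E(r_i^2\bX_i\bX_i^\top).
\end{align*}
In the dense case, $T_1$ is a $U$-statistic with mean $\|\theta\|^2$ and variance at most
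\begin{align*}
\frac{4\theta^\top\Gamma\theta}n+\frac{2\,\tr(\Gamma^2)}{n(n-1)}\le C\Big(\frac{\|\theta\|^2}n+\frac p{n^2}\Big).
\end{align*}
In the sparse case, apply Chebyshev's inequality in each block and Hoeffding's inequality across blocks. This gives $\max_l|\tilde\theta_l-\theta_l|^2\le C\log p/n$ with high probability. So in both cases, with high probability,
\begin{align}\label{sandwich}
\tfrac12\|\theta\|_{(s)}^2-C\psi/n\le T_1\le2\|\theta\|_{(s)}^2+C\psi/n .
\end{align}
Under $\mathbb H_0$ we have $\|\theta\|\le C\delta$, so the level holds for large $C_1$. If $\bbeta\neq\bm0$ is $s$-sparse, then $\|\bSigma_{\bU}\bbeta\|_{(s)}\ge\bbeta^\top\bSigma_{\bU}\bbeta/\|\bbeta\|\ge\|\bbeta\|/B$. By \eqref{sandwich}, the test rejects once $\|\bbeta\|^2\ge C_4(\psi/n+\delta^2)$ for a large constant $C_4$. \qed

\subsection{Proof of Theorem \ref{thm:refit}}

\emph{Part (a).} Put $\Delta=\delta^4(1+d/\lambda)$. If $\psi/n>\delta^2$ or $\Delta>\delta^2$, Theorem \ref{thm:one} gives the claim. Assume that neither holds. Then $d\le\lambda/\delta^2\le c_0n$, and also $n\ge k\ge1/c_0$. The one-fit test detects $\|\bbeta\|^2\ge2C_4\delta^2$, so we need to analyze Algorithm \ref{alg} only for $\|\bbeta\|^2\le2C_4\delta^2$.

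\emph{Step 1: $\UU$ satisfies all the constraints.} For a unit vector $v$, both $\|\UU v\|^2/n$ and $v^\top\UU^\top\XX v/n$ are averages of independent sub-exponential variables with mean $v^\top\bSigma_{\bU}v\in[1/B,B]$. Apply Bernstein's inequality on $1/4$-nets of the $s$-sparse unit spheres, which have at most $\binom ps9^s\le e^{Cd}$ points in total. Both quadratic forms are then within $1/(2B)$ of their mean, uniformly over $s$-sparse unit $v$, with probability at least $1-4e^{Cd-cn}$. Thus $\UU\in\cW$ with high probability if $c_0$ is small.

Next condition on $\cD_1$ and $(\bZ_i)_{i\in\cD_2}$, and use Assumption \ref{a4} with $f_0=\hat g$ and $\xi=\UU w$. With probability at least $1-Qe^{-k}$, and hence with high probability,
\begin{align}\label{feasible}
(\mathbf f-\hat{\mathbf g})^\top\UU w\le\|\mathbf f-\hat{\mathbf g}\|^2/4+4Bk\quad\text{for all } f\in\cG,\ w\in\cN_m .
\end{align}

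\emph{Step 2: the budget suffices.} On these events, every set onto which the algorithm projects contains $\UU$. Before an update, $h_w^\top Ww>\|h_w\|^2/2+8Bk$. The update therefore moves $W$ by a Frobenius distance of at least
\begin{align*}
\frac{\|h_w\|^2/4+4Bk}{\|h_w\|}\ge2\sqrt{Bk}.
\end{align*}
By the Pythagorean inequality for convex projections, $\|W-\UU\|_F^2$ decreases by at least $4Bk$. It starts at no more than $8Bnp$, because both matrices lie in $\cW$. So there are at most $2p/\delta^2$ updates, and the number of fits is at most $1+3p\delta^{-2}\sqrt Q\le Q$.

\emph{Step 3: the bias.} If $m<s$, the maximality of $m$ and $Q\ge(5p)^4$ give $5^{m+1}>Q^{1/4}$ in the dense case and $(5p)^{m+1}>Q^{1/2}$ in the sparse case. In all cases, therefore, $\lceil s/m\rceil\le C(1+d/\lambda)$.

Let $h=\mathbf g-\hat{\mathbf g}$. Since $g-\hat g=e-\bbeta^\top\E(\bX|\bZ)$, we have $\|h\|^2\le Ck$ with high probability. Suppose that the algorithm reaches its last step. As $g\in\cG$, \eqref{gain} gives $w^\top W^\top h\le\|h\|^2/2+8Bk\le Ck$ for all $w\in\cN_m$. By \eqref{net}, $\|W^\top h/n\|_{(s)}^2\le C\Delta$. Put $\vartheta=W^\top(\XX\bbeta+h)/n$. Since $W\in\cW$ and $\bbeta$ is $s$-sparse,
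\begin{align}\label{signal}
\|\vartheta\|_{(s)}\ge\|\bbeta\|/(2B)-C\sqrt\Delta,\qquad\text{and}\qquad\|\vartheta\|_{(s)}^2\le C\Delta\ \text{ under }\mathbb H_0 .
\end{align}

\emph{Step 4: the noise.} The matrix $W$ and the event of reaching the last step depend only on $\cD_1$ and the covariates in $\cD_2$. They are thus independent of $\bm\epsilon=(\epsilon_i)_{i\in\cD_2}$, and $S=\vartheta+W^\top\bm\epsilon/n$. In the sparse case, the sub-Gaussian tail bound gives $\|W^\top\bm\epsilon/n\|_{(s)}^2\le C\psi/n$ with high probability. In the dense case,
\begin{align*}
T_2-\|\vartheta\|^2=\frac{2\vartheta^\top W^\top\bm\epsilon}n+\frac{\bm\epsilon^\top WW^\top\bm\epsilon-\sigma^2\|W\|_F^2}{n^2}+\frac{(\sigma^2-\hat\sigma^2)\|W\|_F^2}{n^2}.
\end{align*}
Here $\|W\|_{\op}^2\le2Bn$. The first two terms are conditionally centered, with variances at most $C\|\vartheta\|^2/n$ and $C\|WW^\top\|_F^2/n^4\le Cp/n^2$. Moreover,
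\begin{align*}
\E(r_i^2|\cD_1)=\sigma^2+\bbeta^\top\bSigma_{\bU}\bbeta+\E\{e^2(\bZ)|\cD_1\},
\end{align*}
so \eqref{moments} gives $|\hat\sigma^2-\sigma^2|\le C(n^{-1/2}+\delta^2)$ with high probability. Since $p\le n$ and $\lambda\le k$, the third term is at most $C(p/n^{3/2}+\delta^4p/k)\le C(\sqrt p/n+\Delta)$ in absolute value. In both cases, with high probability,
\begin{align*}
\tfrac12\|\vartheta\|_{(s)}^2-C(\psi/n+\Delta)\le T_2\le2\|\vartheta\|_{(s)}^2+C(\psi/n+\Delta).
\end{align*}
Together with \eqref{signal}, this gives the level for large $C_2$, and then the power. The argument for the level does not use Step 2, so it holds for all $Q\ge(5p)^4$.

\emph{Part (b).} We treat the three entries of the minimum in $\bar R(Q)$ separately. The first is covered by Theorem \ref{thm:one}.

For the second we use the two-fit test. Under $\mathbb H_0$, if $G(\XX,\hat w)\le8Bk$, then
\begin{align*}
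\hat w^\top\XX^\top r\le\hat w^\top\XX^\top\bm\epsilon+\|h\|^2/2+8Bk .
\end{align*}
The right side is at most $C(\sqrt n+k)$ with high probability, which gives the level. Under an unconfounded alternative $\XX=\UU$, so $G(\XX,\hat w)\le4Bk$ with high probability by Assumption \ref{a4}. The vector $\hat\theta=n^{-1}\sum_{i\in\cD_1}Y_i\bX_i$ has mean $\theta=\bSigma_{\bU}\bbeta$, and its covariance matrix has operator norm at most $C/n$. Thus, with high probability,
\begin{align*}
\hat w^\top\theta=\frac{\hat\theta^\top\theta}{\|\hat\theta\|}\ge\frac{\|\theta\|^2-C\|\theta\|/\sqrt n}{\|\theta\|+C\sqrt{p/n}}\ge c\min\Big\{\|\theta\|,\ \|\theta\|^2\sqrt{n/p}\Big\},
\end{align*}
provided that $n\|\theta\|^2$ exceeds a large constant. Given $\cD_1$ satisfying \eqref{moments}, $\hat w^\top\XX^\top r/n$ has mean $\hat w^\top\theta$ and variance at most $C/n$. As $\|\theta\|\ge\|\bbeta\|/B$, the test rejects once $\|\bbeta\|^2\ge C(\sqrt p/n+\delta^4+\delta^2\sqrt{p/n})$.

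For the third entry, suppose first that $Q\ge(5p)^4$, and argue as in part (a). Under an unconfounded alternative and on the events of Step 1, the algorithm starts at $W=\XX=\UU$. By \eqref{feasible} it makes no update, so it needs at most $1+\sqrt Q\le Q$ fits. The bound of part (a) therefore holds for $\bar\rho^2(Q)$. If instead $Q<(5p)^4$, then $\lambda\le C\sqrt p$, and
\begin{align*}
\sqrt p/n+\delta^4p/\lambda\ge c(\sqrt p/n+\delta^4\sqrt p)\ge c\,\delta^2\sqrt{p/n}.
\end{align*}
In this case the two-fit test already gives the bound. \qed

\section{Proofs of the lower bounds}

In this section, ``with high probability'' means outside an event of probability at most $1/100$. Each construction involves fewer than twenty such events. We put $a=\kappa\delta$ for a small constant $\kappa\le1/10$. The constants $C$ in this section do not depend on $\kappa$ or $c_0$, and these two are chosen small at the end. Note that $k\ge1/c_0$ is large.

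\subsection{Gaussian measure of a convex set}

For $A\subset\R^K$ and $\mu\in\R^K$, define
\begin{align*}
\phi_A(\mu)=\{-2\log\Pr(\mu+\eta\in A)\}^{1/2},\qquad\eta\sim N(0,I_K).
\end{align*}
For the empty set $\phi_A=\infty$, and the lower bounds on $\phi_A$ needed below are trivial.

\begin{lemma}\label{lem:phi}
Let $A$ be a nonempty open convex set with $0\notin A$. Then $\phi_A$ is $1$-Lipschitz. Moreover, $v=\nabla\phi_A(0)$ satisfies $\|v\|\le1$ and
\begin{align*}
\phi_A^2(\mu)\ge\phi_A^2(0)-2\phi_A(0)|v^\top\mu|\quad\text{for all }\mu .
\end{align*}
\end{lemma}

\begin{proof}
The set $A$ lies in a half-space, so $\Psi=\phi_A^2/2$ is positive, finite and smooth. Its gradient is $-\E(\eta\,|\,\mu+\eta\in A)$. For a unit vector $w$ and $t>0$, Jensen's inequality gives
\begin{align*}
t\,\E(w^\top\eta\,|\,\mu+\eta\in A)\le\log\E(e^{tw^\top\eta}\,|\,\mu+\eta\in A)\le t^2/2+\Psi(\mu).
\end{align*}
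Taking $t=\phi_A(\mu)$ yields $\|\nabla\Psi\|\le\phi_A$, that is, $\|\nabla\phi_A\|\le1$. A convolution of log-concave functions is log-concave \citep{prekopa}, so $\Psi$ is convex. Its tangent inequality at $0$ gives the last claim.
\end{proof}

\subsection{Two pairs that generate the same data}\label{sec:scheme}

Fix $K$ distinct points of $\R^q$, labelled $1,\ldots,K$. All functions below vanish outside these points and are identified with vectors in $\R^K$. Every loss then becomes a finite convex function on $\R^K$. The bounds on the behaviour of the test will not depend on $K$, and we take $K$ as large as needed.

Each construction specifies a number $b>0$ and a random parameter $\omega$. Given $\omega$, it specifies independent and identically distributed centered Gaussian rows
\begin{align*}
\big(X_z,\ Y_z,\ \mu_1(z),\ldots,\mu_J(z),\ \mu_*(z)\big),\qquad z=1,\ldots,K,
\end{align*}
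with $X_z\sim N(0,I_p)$ and $J\le300Q$. Let $M=\lfloor e^{k/2}\rfloor$, and let $\eta_*,\eta_1,\ldots,\eta_M$ be independent $N(0,I_K)$ vectors, independent of $\omega$ and the rows. Define
\begin{align*}
\cG_0=\{0\}\cup\{b(\mu_j+\eta_i):j\le J,\ i\le M\},\qquad g_*=b(\mu_*+\eta_*),\qquad\cG_1=\cG_0\cup\{g_*\}.
\end{align*}
Ties are broken by a fixed order of the labels, with $g_*$ last. For small $c_0$ we have $Q,J\le e^{k/16}$, and hence $|\cG_1|\le e^k$.

Let $F_z^0=(\mu_1(z),\ldots,\mu_J(z))$ and $F_z^1=(F_z^0,g_*(z))$. For $\iota=0,1$, define a random distribution $P_\iota$ as follows. The covariate $\bZ$ is uniform on the $K$ points. Given $\bZ=z$, the pair $(\bX,Y)$ has the conditional law of $(X_z,Y_z)$ given $(\omega,F_z^\iota)$.

Draw $z_1,\ldots,z_N$ uniformly without replacement, independently of everything else, and put $\cD^*=(X_{z_i},z_i,Y_{z_i})_{i\le N}$. Given $(\omega,F^\iota,\eta_1,\ldots,\eta_M)$, the data $\cD^*$ form a sample from $P_\iota$ conditioned on having distinct values of $\bZ$. This conditioning changes probabilities by at most $N^2/K$. So the same $\cD^*$ serves as a sample for both $(P_0,\cG_0)$ and $(P_1,\cG_1)$. In this section $\XX$ and $\mathbf Y$ denote its $N\times p$ design matrix and its response vector.

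\emph{Admissibility.} In each construction we shall check the following properties for $\iota=0,1$, with high probability over $\omega$.
\begin{itemize}
\item[(i)] $P_\iota$ obeys \eqref{model} with $\|\bbeta\|\le a$ and an independent Gaussian error of variance at most $1$. Its nuisance function is $0$ if $\iota=0$ and $g_*$ if $\iota=1$.
\item[(ii)] The eigenvalues of $\mathrm{Cov}(X_z|\omega,F_z^\iota)$ lie in $[1/2,1]$.
\item[(iii)] $\mathrm{Var}\{f(z)|\omega\}\le3a^2$ for each $f\in\cG_1$.
\end{itemize}
These imply that both pairs are admissible with high probability when $K$ is large. To see this, note that given $\omega$, the values $(f-g^*)(z)$ are independent centered Gaussians with standard deviation at most $(2\sqrt3+1)a<\delta/2$. The number of functions does not depend on $K$. The law of large numbers therefore gives the moment bounds of Assumption \ref{a3} simultaneously for every possible value of $\hat g$, and it also gives $\E g^4(\bZ)\le B$. Next,
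\begin{align*}
\E_{P_\iota}e^{(v^\top\bX)^2/4}=\frac1K\sum_{z=1}^K\E\big\{e^{(v^\top X_z)^2/4}\,\big|\,\omega,F_z^\iota\big\}\longrightarrow\sqrt2
\end{align*}
uniformly over unit $v$. This is the uniform law of large numbers for summands that are continuous in $v$ and have an integrable envelope, here $\E(e^{\|X_z\|^2/4}|\omega,F_z^\iota)$. Thus $\|v^\top\bX\|_{\psi_2}\le2$. The remaining conditions follow from (i), (ii) and Remark \ref{rem:finite}.

\emph{Running a test.} Fix a test and condition on its randomization. We may suppose that it makes exactly $Q$ fits and that it is defined for every sequence of answers. Run it on $\cD^*$ with the class $\cG_0$, and let $L_1,\ldots,L_Q$ be its losses. Put
\begin{align*}
A_t=\Big\{x\in\R^K:L_t(bx)<\min_{f\in\cG_0}L_t(f)\Big\},\qquad\phi_t=\phi_{A_t}.
\end{align*}
Each $A_t$ is open and convex, and does not contain $0$.

\begin{lemma}\label{lem:cover}
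With high probability, $\phi_t(\mu_j)\ge\sqrt{k/2}$ for all $t\le Q$ and $j\le J$.
\end{lemma}

\begin{proof}
Condition on everything except $\eta_1,\ldots,\eta_M$. Fix $t$, $j$ and a list of $t$ labels of members of $\cG_0$. Give the first $t-1$ listed functions to the test as answers. Let $L$ be its next loss and $f$ the last listed function, and set $A=\{x:L(bx)<L(f)\}$. This set depends on at most $t$ of the $\eta_i$, and we condition on those as well.

If $\phi_A(\mu_j)<\sqrt{k/2}$, then each remaining $\mu_j+\eta_i$ falls in $A$ independently, with probability greater than $e^{-k/4}$. The probability that none does is at most $\exp\{-(M-Q)e^{-k/4}\}$. For the list of the actual answers, $A=A_t$, and by definition $A_t$ contains no $\mu_j+\eta_i$. A union bound over $t$, $j$ and the lists bounds the failure probability by
\begin{align*}
QJ(1+JM)^Q\exp\{-(M-Q)e^{-k/4}\}\le\exp\big(k/8+ke^{k/16}-e^{k/4}/2\big),
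\end{align*}
which is below $1/100$ for large $k$.
\end{proof}

In each construction we shall show that, apart from the exceptional events,
\begin{align}\label{goal}
\phi_t(\mu_*)\ge\sqrt{k/8}\quad\text{for all } t\le Q .
\end{align}
This is enough. The vector $\eta_*$ is independent of $(\mu_*,A_1,\ldots,A_Q)$. So the probability that \eqref{goal} holds and $\mu_*+\eta_*\in\bigcup_tA_t$ is at most $Qe^{-k/16}\le1/100$. If $\mu_*+\eta_*\notin\bigcup_tA_t$, induction on $t$ shows that the run with $\cG_1$ receives the same answers as the run with $\cG_0$, and so reaches the same decision. Now suppose that one pair is a null and the other is an alternative. If the test had both errors at most $\alpha\le1/4$ whenever these pairs are admissible, its two rejection probabilities would differ by at least $1/2$, up to the exceptional events. These events have total probability less than $1/5$, which is a contradiction. So the squared norm of the coefficient in the alternative is a lower bound for the squared separation.

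When $J=1$ and $\mu_1=0$, there is a simple sufficient condition for \eqref{goal}. Let $v_t=\nabla\phi_t(0)$, with $v_t=0$ if $A_t$ is empty. This is a function of $(\cD^*,\eta_1,\ldots,\eta_M)$. Since $\sqrt{1/2}\,(\sqrt{1/2}-1/2)>1/8$, Lemmas \ref{lem:phi} and \ref{lem:cover} show that \eqref{goal} follows from
\begin{align}\label{linear}
\max_{t\le Q}|v_t^\top\mu_*|\le\sqrt k/4 .
\end{align}
We write $\bar v_t\in\R^N$ for the restriction of $v_t$ to the sampled points.

\subsection{Proof of Theorem \ref{thm:lower}}

Throughout, $u$ is a unit vector with a uniformly random support of size $s$, on which it has independent entries $\pm s^{-1/2}$ with equal probabilities.

\medskip
\noindent\textbf{Construction I: the term $\delta^2\min\{1,\delta^2(1+d/\lambda)\}$.}
In the sparse case we may assume $d\le k$, since otherwise $\psi/n$ dominates this term. Let $\omega=u$, and let $Y_z\sim N(0,1)$ be independent of $X_z$. Take $J=1$, $\mu_1=0$ and
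\begin{align*}
\mu_*(z)=\tau u^\top X_z+aY_z,\qquad b=\frac a{1+a^2},\qquad\tau^2=\kappa^2\min\{1,\delta^2(1+d/\lambda)\}.
\end{align*}
Then $P_0$ is a null. Given $u$, $X_z$ and $g_*(z)$, the variable $Y_z$ is normal with mean $g_*(z)-b\tau u^\top X_z$ and variance $1/(1+a^2)$. So $P_1$ is an alternative with $\bbeta=-b\tau u$, whose squared norm has the required order. The inverse of $\mathrm{Cov}(X_z|u,F_z^1)$ is $I+\tau^2uu^\top/(1+a^2)$, and (i)--(iii) follow.

We verify \eqref{linear}. Given $u$, $\cD^*$ and the $\eta_i$, the unsampled points contribute to $v_t^\top\mu_*$ a centered normal variable with variance at most $2$. With high probability these contributions are at most $C\sqrt\lambda\le C\sqrt{c_0k}$ in absolute value for all $t$. The sampled points contribute $a\bar v_t^\top\mathbf Y+\tau y_t^\top u$, where $y_t=\XX^\top\bar v_t$ is independent of $u$. With high probability $a\|\mathbf Y\|\le C\kappa\sqrt k$. We claim that, apart from the exceptional events,
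\begin{align}\label{overlap}
\max_{t\le Q}(y_t^\top u)^2\le C\{n\min(1,\lambda/d)+k\}.
\end{align}
By the choice of $\tau$, this gives $\tau|y_t^\top u|\le C\kappa\sqrt k$, and \eqref{linear} follows for small $\kappa$ and $c_0$.

First, $(y_t^\top u)^2\le\|\XX u\|^2\le Cn$ with high probability. It remains to prove the bound $C(n\lambda/d+k)$. In the dense case, $\|\XX\|_{\op}^2\le C(n+p)$ with high probability. Hoeffding's inequality and a union bound then give $(y_t^\top u)^2\le C\lambda(n+p)/p$ for all $t$, as required.

In the sparse case, we use the Gaussian bound on the operator norm \citep[Theorem 6.1]{wain} and a union bound over sets of columns. With high probability,
\begin{align*}
\|y_t\|_{(j)}^2\le C(n+j\log p)\quad\text{for all } t\le Q,\ j\le p .
\end{align*}
Call the $j_0=\lfloor\sqrt p\rfloor$ entries of $y_t$ that are largest in absolute value \emph{heavy}. The support of $u$ contains $j$ or more heavy entries with probability at most $(j_0s/p)^j\le p^{-\zeta j}$. So with high probability, for every $t$, it contains at most $j_1=\min(s,C\lambda/\log p)$ of them. By the Cauchy--Schwarz inequality, the square of their contribution to $y_t^\top u$ is at most
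\begin{align*}
(j_1/s)\,C(n+s\log p)\le C(n\lambda/d+d).
\end{align*}
Every other entry of $y_t$ has square at most $C(n/j_0+\log p)$. Apply to their contribution both the triangle inequality and Hoeffding's inequality for the signs. With high probability, for all $t$, its square is at most
\begin{align*}
C\min(s,\lambda)(n/j_0+\log p)\le C(n\lambda/d+d),
\end{align*}
where we used $j_0\ge cs\log p$. As $d\le k$, this proves \eqref{overlap}.

\medskip
\noindent\textbf{Construction II: the term $\delta^2\min(1,p/Q)$.}
Let $p'=\min(p,100Q)$, $J_0=\lceil100Q/p'\rceil$ and $J=J_0p'$. Assign to each $j\le J$ a coordinate $l(j)\le p'$, so that each of these coordinates is assigned $J_0$ times. Let $\omega=l_*$ be uniform on $\{1,\ldots,p'\}$, and let $Y_z\sim N(0,1)$ be independent of $X_z$. With further independent vectors $\xi_j\sim N\{0,(1+a^2)I_K\}$ and $\xi_*\sim N(0,I_K)$, put
\begin{align*}
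\mu_j(z)=\tau X_{z,l(j)}+\xi_j(z),\qquad\mu_*(z)=\tau X_{z,l_*}+aY_z+\xi_*(z),
\end{align*}
where $\tau^2=1/(J_0+1)$. Take $b=a/(2+a^2)$.

Again $P_0$ is a null. Given $l_*$, $X_z$ and $F_z^1$, the variable $Y_z$ is normal with mean $g_*(z)-b\tau X_{z,l_*}$ and variance $2/(2+a^2)$. So $P_1$ is a $1$-sparse alternative with $\|\bbeta\|^2=b^2\tau^2\ge c\kappa^2\delta^2\min(1,p/Q)$. The conditional precision matrices of $X_z$ are diagonal, with entries between $1$ and $1+(J_0+1)\tau^2=2$. Properties (i)--(iii) follow.

Call $j$ \emph{used} if some answer in the run with $\cG_0$ has a label $(j,i)$. At most $Q$ indices are used, so at most $Q/J_0\le p'/100$ coordinates have all their indices used. The run is independent of $l_*$. Hence, with high probability, there is an unused $j$ with $l(j)=l_*$.

Let $Y_z'=Y_z$ at the unsampled points, and let $Y_z'$ be a new independent standard normal variable at each sampled point. Put $\tilde\xi(z)=aY_z'+\xi_*(z)$ and $\tilde\mu_j(z)=\tau X_{z,l(j)}+\tilde\xi(z)$. The vector $\tilde\xi$ has the same law as $\xi_j$, and it is independent of $\cD^*$ and of all the $X_z$, $\xi_j$ and $\eta_i$. If $l(j)=l_*$, then $\mu_*$ and $\tilde\mu_j$ differ only at the sampled points, and $\|\mu_*-\tilde\mu_j\|\le C\kappa\sqrt k$ with high probability.

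Define $\phi_t^{(j)}$ in the same way as $\phi_t$, but from the run in which all functions with labels $(j,i)$ are deleted from $\cG_0$. This run and the $X_z$ are jointly independent of $(\xi_j,\tilde\xi)$. Given them, if $\phi_t^{(j)}$ is finite, the difference $\phi_t^{(j)}(\mu_j)-\phi_t^{(j)}(\tilde\mu_j)$ is centered. By Lemma \ref{lem:phi} it is a $2$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a union bound show that, with high probability, all these differences are at most $C\sqrt\lambda$.

If $j$ is unused, deleting its functions does not change the run, so $\phi_t^{(j)}=\phi_t$. For an unused $j$ with $l(j)=l_*$, Lemmas \ref{lem:phi} and \ref{lem:cover} now give
\begin{align*}
\phi_t(\mu_*)\ge\phi_t(\tilde\mu_j)-C\kappa\sqrt k\ge\sqrt{k/2}-C\sqrt\lambda-C\kappa\sqrt k\ge\sqrt{k/8},
\end{align*}
which is \eqref{goal}.

\medskip
\noindent\textbf{Construction III: unconfounded alternatives.}
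Let $\varrho^2$ be either $\kappa^4\delta^4$ or $\kappa^4\delta^2\min\{1,\sqrt{p/n},\delta^2p/\lambda\}$, and take $\omega=\bbeta\sim N(0,\varrho^2I_p/p)$. By Markov's inequality and the bound $\Pr(\chi_p^2\le xp)\le\sqrt{ex}$ for $0<x<1$, we have $c\varrho^2\le\|\bbeta\|^2\le a^2$ apart from two exceptional events. Let $Y_z=X_z^\top\bbeta+\epsilon_z$ with independent $\epsilon_z\sim N(0,1)$. Take $J=1$, $\mu_1=0$ and
\begin{align*}
b=a\sqrt{1-a^2},\qquad b\mu_*(z)=X_z^\top\bbeta+a^2\epsilon_z=(1-a^2)X_z^\top\bbeta+a^2Y_z .
\end{align*}
The roles are now reversed. Under $P_0$, $\bZ$ is independent of $(\bX,Y)$, so $P_0$ is an unconfounded alternative. The variable $Y_z-g_*(z)=(1-a^2)\epsilon_z-b\eta_*(z)$ has variance $1-a^2$ and is uncorrelated with $X_z$ and $g_*(z)$. So $P_1$ is a null with nuisance function $g_*$. The inverse of $\mathrm{Cov}(X_z|\bbeta,F_z^1)$ is $I+\bbeta\bbeta^\top/a^2$, and (i)--(iii) hold when $\|\bbeta\|\le a$.

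We verify \eqref{linear}. The unsampled points contribute at most $C\sqrt\lambda$, as in Construction I. The term in $\mathbf Y$ contributes at most $a^2\|\mathbf Y\|/b\le C\kappa\sqrt k$. What remains is at most $|\bar v_t^\top\XX\bbeta|/a$, so it suffices to prove
\begin{align}\label{posterior}
\max_{t\le Q}(\bar v_t^\top\XX\bbeta)^2\le C\kappa^4n\delta^4 .
\end{align}
For the first choice of $\varrho$, this follows from $\E\|\XX\bbeta\|^2=N\varrho^2$. For the second, let $H=\varrho^2\XX\XX^\top/p$. Given $\cD^*$ and the $\eta_i$, the vector $\XX\bbeta$ is Gaussian with mean $H(I+H)^{-1}\mathbf Y$ and covariance at most $H$. Moreover,
\begin{align*}
\E\|H(I+H)^{-1}\mathbf Y\|^2\le\E\,\tr(H^2)=\varrho^4N(N+p+1)/p,
\end{align*}
and $\|H\|_{\op}\le C\varrho^2(1+n/p)$ with high probability. By Markov's inequality and a Gaussian union bound, the left side of \eqref{posterior} is at most $C(1+n/p)(n\varrho^4+\lambda\varrho^2)$. The choice of $\varrho$ and $\lambda\le n\delta^2$ give
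\begin{align*}
(1+n/p)n\varrho^4\le2\kappa^8n\delta^4,\qquad(1+n/p)\lambda\varrho^2\le2\kappa^4n\delta^4 .
\end{align*}
This proves \eqref{posterior}. Hence $\bar\rho^2(Q)\ge c\varrho^2$ for both choices of $\varrho$.

\medskip
\noindent\textbf{The term $\min(1,\psi/n)$.}
This bound is classical \citep{itv,verzelen}, and we give the short argument. Take $\cG=\{0\}$, a constant $\bZ$, $\bX\sim N(0,I_p)$, $\bbeta=\rho u$ and $\epsilon\sim N(0,1-\rho^2)$, with $\rho^2\le1/2$. These alternatives are admissible and unconfounded. Relative to the null $\rho=0$, the likelihood ratio of their mixture has second moment $\E(1-\rho^2u^\top u')^{-N}$, where $u'$ is an independent copy of $u$.

The function $F(x)=\{(1-x)^{-N}+(1+x)^{-N}\}/2$ satisfies $F(0)=1$, $F'(0)=0$ and $F''\le9N^2F$ on $[-1/2,1/2]$. Hence $F(x)\le\cosh(3Nx)$ there. Average over the signs, and use that a hypergeometric variable is dominated in convex order by the corresponding binomial variable \citep[Theorem 4]{hoeff}. The second moment is then at most
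\begin{align*}
\exp\big[(s^2/p)\{\cosh(3N\rho^2/s)-1\}\big].
\end{align*}
Let $\rho^2=\kappa\min(1,\psi/n)$ with $6\kappa\le\zeta$. Since $\cosh x-1\le x^2e^x/2$ for $x\ge0$, the exponent is at most $C\kappa^2$ in both the dense and the sparse case. For small $\kappa$ the total variation distance is below $1/2$, so no test has both errors at most $1/4$.

\medskip
The bound on $\rho_s^2(Q)$ follows from this term and Constructions I and II. The bound on $\bar\rho^2(Q)$ follows from this term and Construction III. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

The lower bounds in Theorem \ref{thm:main} are Theorem \ref{thm:lower}. If $Q\le p$ or $\lambda\le d\delta^2$, then $R_s(Q)=\psi/n+\delta^2$, and Theorem \ref{thm:one} applies. If $Q\ge(5p/\delta)^4$, take the better of Theorems \ref{thm:one} and \ref{thm:refit}(a). Part (b) follows from Theorem \ref{thm:refit}(b).

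For the corollary, note that $\delta^2=O(\sqrt p/n)$ is equivalent to $\nu\ge\nu_1$, in which case one fit suffices. Let $\nu<\nu_1$ and $\lambda_*=n\delta^4\sqrt p\asymp n^{1+\gamma/2-4\nu}$. Consider a budget that attains the oracle rate. By Theorem \ref{thm:lower}, for each large $n$, either $\lambda>c_0n^{1-2\nu}$, or both $\delta^2p/Q$ and $\delta^4p/\lambda$ are $O(\sqrt p/n)$. So $Q$ is of order at least $n\delta^2\sqrt p$, and $\lambda$ is of order at least $\min(n^{1-2\nu},\lambda_*)$. This proves (a). It also proves necessity in (b), because $\lambda_*$ grows polynomially when $\nu<\nu_2$.

If $\nu\ge\nu_2$, then $\delta^4p=O(\sqrt p/n)$, and Theorem \ref{thm:refit}(a) with $Q=\lceil(5p/\delta)^4\rceil$ gives sufficiency in (b).

In (c), the condition $\nu>\nu_3$ gives $\lambda_*=o(n\delta^2)$ and $\delta^4=o(\sqrt p/n)$. Necessity follows from the bound on $\lambda$ above. Sufficiency follows from Theorem \ref{thm:refit}(a) with $Q=\lceil e^{\lambda_*}\rceil$. \qed

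\end{document}
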